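# The Equivalence Query Complexity of Boolean-Weighted Counting Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many equivalence queries are needed to learn a disjunction of Boolean-weighted counting functions with modulus $q$ over the domain $\{0,1\}^n$. For any fixed $\varepsilon>0$, we determine this number up to a factor $1+o(1)$ for every modulus $q\le n^{1-\varepsilon}$ and every modulus $q>n$. The lower bounds hold for randomized learners that use arbitrary hypotheses and $2^{n^{o(1)}}$ membership queries. The matching algorithm uses hypotheses from the class and no membership queries, but it does not run in polynomial time. When $q\le n^{1-\varepsilon}$ is a power of two, the answer is $(1+o(1))\,n\min\{\log_2 q,\log_2(n/q)\}$. Thus the problem becomes harder until $q$ reaches $\sqrt n$, and easier after that. For a fixed modulus with $s$ prime factors, counted with multiplicity, the answer is $(s+o(1))n$, even with $2^{o(n)}$ membership queries.

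## 1 Introduction

A counting function tests whether a weighted sum of its inputs misses a given residue modulo $q$. Homer and Chen [HC] showed that disjunctions of counting functions with one prime modulus can be learned with $n+1$ equivalence queries, and that $\ell(n+1)$ queries suffice when $\ell$ prime moduli occur. For composite moduli they turned to Boolean weights and Boolean inputs, and found subclasses for which membership queries can replace all equivalence queries but one. They left open what happens for composite moduli in general, and whether membership queries can substantially lower the bound $n+1$.

Composite moduli can be handled in polynomial time by the closure algorithm, which maintains the smallest coset containing the negative examples (see Helmbold, Sloan and Warmuth [HSW], and Bertoni, Cesa-Bianchi and Fiorino [BCF]). If $q$ has $s$ prime factors, counted with multiplicity, a subgroup chain argument bounds its number of queries by $sn+1$. The determinant argument of [HSW] bounds it by $\frac12 n\log n+O(n)$ on Boolean inputs. However, the obvious long chains consist of multiples of unit vectors, and the lower bound in [HSW] also depends on large coordinates. When both weights and inputs are Boolean, we know of no earlier lower bound of the form $cn$ with $c>1$. The general question of how many equivalence queries can be saved by membership queries was studied by Bshouty, Goldman, Hancock and Matar [BGHM].

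In this paper we find the limit to which these upper bounds can be improved. Write $q=p_1\cdots p_s$ with primes $p_1\le\dots\le p_s$. For $\mu\ge1$, let
$$\kappa(q,\mu)=\max\Big\{\sum_i y_i \;:\; 0\le y_i\le 1,\ \prod_i p_i^{y_i}\le\mu\Big\}.$$
This is the number of prime factors of $q$, taken smallest first and the last one fractionally, whose product fits under $\mu$. Define
$$\lambda(n,q)=\begin{cases}\min\{s,\ 2+\kappa(q,n/q)\}&\text{if } q\le n,\\ 1&\text{if } q>n.\end{cases}$$

For Boolean weights and inputs we prove the following.

1. For all $n$ and $q$, $n\lambda(n,q)+1$ equivalence queries suffice when computation time is unrestricted (Theorem 3.1).
2. For $q\le n^{1-\varepsilon}$ and large $n$, $(1-\varepsilon)n\lambda(n,q)$ equivalence queries are necessary, even with $2^{n^\gamma}$ membership queries, where $\gamma=\varepsilon^2/8$ (Theorem 6.1).
3. For fixed $q$, the lower bound survives $2^{cn}$ membership queries, for some $c=c(q,\varepsilon)>0$ (Theorem 5.1).

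So the bound $\ell(n+1)$ of [HC] is asymptotically optimal for every fixed set of primes, and the closure algorithm is asymptotically optimal for all $q\le\sqrt n$. For larger moduli both of the known upper bounds can be beaten. For example, if $q$ is a power of two near $n^{0.9}$, the answer is $(0.1+o(1))\,n\log n$.

Our bounds also give the asymptotic size of a largest skew Oddtown modulo $q$, for $q\le n^{1-\varepsilon}$. The prime case is classical (see Babai and Frankl [BF]). The symmetric problem for composite moduli, studied recently in [BCZ] and [Z], is different, and we do not address it.

Several tools are borrowed. The adversary of Section 4 extends Angluin's argument for singletons [A]. Section 5 builds on the triangular system of functions indexed by subsets that Lindström [L] used for coin weighing, and that Håstad [H] and Alon and Vũ [AV] used for threshold gates. Here we need to simulate large integers on both sides of an inner product at once, with only $o(n)$ extra variables. Claim 3.3 is in the spirit of work on minimal rank completions of triangular matrices [KW].

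## 2 Preliminaries

Logarithms are to base 2, and $[m]=\{1,\dots,m\}$. The $j$-th coordinate of a vector $x$ is $x[j]$. The *height* of $x$ is $\max_j|x[j]|$. For a Boolean vector $u$, $|u|$ is its number of ones. Throughout, $q\ge2$, and $s$ is its number of prime factors with multiplicity. Congruences are modulo $q$ unless another modulus is shown.

For $a\in\{0,1\}^n$ and a residue $c$, the *Boolean-weighted counting function* $C_{q,c,a}$ has value 0 on $z\in\{0,1\}^n$ if $\langle a,z\rangle\equiv c$, and value 1 otherwise. It is a *modulo function* if $c=0$. Let $D(n,q)$ be the class of all disjunctions of Boolean-weighted counting functions with modulus $q$. An example $z$ is *negative* for $F$ if $F(z)=0$.

We use the query model of [A]. A membership query returns the value of the target on a chosen example. An equivalence query proposes a hypothesis, and the teacher either accepts it or returns an example on which it differs from the target. As in [HC], the learner need not have its final output confirmed.

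Let $E(n,q,M)$ be the least $E$ such that some randomized learner, asking at most $E$ equivalence queries and at most $M$ membership queries, identifies every target in $D(n,q)$ with probability greater than $1/2$ against every teacher. Hypotheses and running time are unrestricted.

A *$q$-ladder* of dimension $t$ and length $T$ is a sequence of pairs $(x_1,a_1),\dots,(x_T,a_T)$ of vectors in $\mathbb Z^t$ such that
$$\langle a_i,x_j\rangle\equiv0\ \text{ for } j<i,\qquad \langle a_i,x_i\rangle\not\equiv0 .$$
Its height is the largest height of its vectors.

## 3 Counting Functions via Ladders

In this section we prove the upper bound. It follows from a bound on the length of ladders with short vectors.

**Theorem 3.1.** *For all $n\ge1$ and $q\ge2$, the class $D(n,q)$ can be learned deterministically with at most $n\lambda(n,q)+1$ equivalence queries and no membership queries. All hypotheses belong to $D(n,q)$.*

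**Lemma 3.2.** *A $q$-ladder of dimension $n$ whose vectors have Euclidean norm at most $\sqrt n$ has length at most $n\lambda(n,q)$.*

**Proof of Theorem 3.1.** The algorithm is as follows.

> **Learn-BW:**
>
> *Stage 0.* Propose the constant function 1. Stop if it is accepted. Otherwise let $z_0$ be the counterexample.
>
> *Stage $i\ge1$.* Let $H_i$ be the disjunction of all Boolean-weighted counting functions with modulus $q$ that vanish on $z_0,\dots,z_{i-1}$. If $i>n\lambda(n,q)$, output $H_i$. Otherwise propose $H_i$, stop if it is accepted, and let $z_i$ be the counterexample if it is not.

Inductively, $z_0,\dots,z_{i-1}$ are negative, so $H_i$ contains every disjunct of the target. Any counterexample $z_i$ is therefore negative and satisfies some disjunct of $H_i$. Let $a_i$ be the weight of that disjunct. The pairs $(z_i-z_0,a_i)$ form a ladder as in Lemma 3.2. Hence no counterexample exists once $i>n\lambda(n,q)$. $\square$

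**Proof of Lemma 3.2.** Let the ladder have length $T$, and let $G$ be the $T\times T$ matrix with $G_{ij}=\langle a_i,x_j\rangle$. Its rank is at most $n$. Let $G^k$ be its submatrix with rows $i>k$ and columns $j\le k$.

Let $J$ be the set of $j$ for which the last column of $G^j$ is outside the span of its other columns. Let $I$ be the set of $i$ for which the first row of $G^{i-1}$ is outside the span of its other rows. Spans are over $\mathbb Q$, and $T\notin J$, $1\notin I$.

If $i>k$ and $i\notin I$, then row $i$ of $G^k$ is a combination of later rows. Downward induction gives:

$(*)$ The rows of $G^k$ with indices in $I$ span its row space.

Call a complex $T\times T$ matrix a *completion* if it agrees with $G$ strictly below the diagonal.

**Claim 3.3.** *Let $\tilde G$ be a completion.*

*(1) Suppose $z\ne0$ and $(\tilde Gz)[i]=0$ for all $i\in I$. Let $j$ be the last index with $z[j]\neq0$. Then $G^j$ annihilates $(z[1],\dots,z[j])$, and $j\notin J$.*

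*(2) We have $|I|=|J|$ and $\det\tilde G[I,J]=\det G[I,J]\ne0$.*

**Proof of Claim 3.3.** For $i>j$, the number $(\tilde Gz)[i]$ is the product of row $i$ of $G^j$ with $(z[1],\dots,z[j])$. So (1) follows from $(*)$ and the definition of $J$.

By (1), the columns of $\tilde G[I,J]$ are independent. The definitions of $I$ and $J$ are exchanged by transposing and reversing the order of the indices, so its rows are independent too. Thus $\tilde G[I,J]$ is square and nonsingular for every completion. Its determinant is a polynomial in the unconstrained entries that has no complex zero. Such a polynomial is constant. $\square$

Put $r=|I|\le n$. Let $N$ be the integer matrix obtained from $G$ by replacing the entries on and above the diagonal with zeros and dividing by $q$. Then $qN$ is a completion. The Cauchy–Binet formula and Hadamard's inequality bound $|\det G[I,J]|$ by the product of the norms of the $2r$ vectors involved. Hence
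$$1\le|\det N[I,J]|=q^{-r}|\det G[I,J]|\le (n/q)^r. \tag{1}$$

If $q>n$, this forces $r=0$. By $(*)$, $G$ is then upper triangular. Its diagonal entries are nonzero, so $T\le n$. From now on assume $q\le n$.

For each $i$ choose a prime $\pi(i)=p$ such that $G_{ii}\not\equiv0\pmod{p^e}$, where $p^e$ is the exact power of $p$ in $q$. Whenever $\pi(i)=p$, the vector $x_i$ enlarges the subgroup of $(\mathbb Z/p^e\mathbb Z)^n$ generated by its predecessors. So $p$ is chosen at most $en$ times, and $T\le sn$.

Call $i$ *regular* if $x_i$ is in the rational span of $x_1,\dots,x_{i-1}$ and $a_i$ is in the rational span of $a_{i+1},\dots,a_T$. At most $2n$ indices are not regular.

**Claim 3.4.** *The product of $\pi(i)$ over all regular $i$ is at most $(n/q)^n$.*

**Proof of Claim 3.4.** Restrict the columns of $N$ to the rows in $I$. Let $\Gamma_k\subseteq\mathbb Z^I$ be the lattice generated by the columns with indices in $J\cup[k]$. By (1), $\Gamma_0$ has index at most $(n/q)^n$. It is therefore enough to show that $\pi(i)$ divides $\nu=[\Gamma_i:\Gamma_{i-1}]$ for each regular $i$.

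A regular $i$ is not in $J$, and $\nu$ times column $i$ lies in $\Gamma_{i-1}$. So there is an integer vector $z$, supported on $J\cup[i]$, such that $z[i]=\nu$ and $Nz$ vanishes on $I$. By Claim 3.3(1), its last nonzero coordinate is $i$, and $y=\sum_{j\le i}z[j]x_j$ is orthogonal to $a_{i+1},\dots,a_T$. By regularity, $y$ is also orthogonal to $a_i$. Therefore
$$0=\langle a_i,y\rangle\equiv \nu\, G_{ii},$$
and $\pi(i)$ divides $\nu$. $\square$

Let $T_p$ be the number of regular $i$ with $\pi(i)=p$. Give each of the $e$ copies of $p$ in $q$ the value $T_p/(en)\le1$. By Claim 3.4, these values are feasible in the definition of $\kappa(q,n/q)$. So at most $n\kappa(q,n/q)$ indices are regular, and $T\le 2n+n\kappa(q,n/q)$. $\square$

## 4 Families That Resist Membership Queries

We next describe families of targets that a teacher can disclose one piece at a time.

Consider targets $F_b\in D(n,q)$ indexed by $b=(b_1,\dots,b_L)$, where each $b_\alpha\in\{0,1\}^k$. The indices $\alpha\in[L]$ are called *stages*, and they are partitioned into *groups*. For each group $S$ and each $j\in[k]$, the target $F_b$ has one disjunct. Its residue does not depend on $b$, and its weight has the form
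$$w_{S,j}(b)=w_{S,j}(0)+\sum_{\alpha\text{ in group }S}b_\alpha[j]\,d_\alpha$$
for fixed vectors $d_\alpha\in\mathbb Z^n$.

The *level* of an example $z$ is the largest $\alpha$ with $\langle d_\alpha,z\rangle\not\equiv0$, or 0 if there is none. We say that the targets form a *$k$-staged family of depth $L$* if every $F_b$ has a negative example of every level $\alpha\in[L]$.

**Lemma 4.1.** *If $D(n,q)$ contains a $k$-staged family of depth $L$ and $2^k\ge2(M+L)$, then $E(n,q,M)\ge L$. This remains true when the target is promised to lie in the family.*

**Proof.** If $z$ has level $\alpha$, then $F_b(z)$ depends only on $b_1,\dots,b_\alpha$. If moreover $\alpha\ge1$ and $b_1,\dots,b_{\alpha-1}$ are given, at most one value of $b_\alpha$ makes $z$ negative. Indeed, each of the $k$ congruences in the group of $\alpha$ allows at most one value of the corresponding bit.

Fix the random choices of a learner that asks at most $L-1$ equivalence queries and $M$ membership queries. Treat its output as one more equivalence query. Choose $b$ uniformly, and answer as follows, using a counter $\alpha$ that starts at 1.

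- To a membership query of level less than $\alpha$, give the true value. To any other, *guess* that the value is 1.
- If a hypothesis is 0 on some example of level at least $\alpha$, return the lexicographically first such example, *guessing* that its true value is 1.
- For any other hypothesis, return the lexicographically first negative example of level $\alpha$, and increase $\alpha$ by one.

The counter is at most $L$ at every query. The event that a given query leads to a guess about $z$, with the counter at $\alpha$, is determined by $b_1,\dots,b_{\alpha-1}$. Since $z$ has level at least $\alpha$, the guess is wrong with conditional probability at most $2^{-k}$.

A truthful teacher can follow these rules until a guess would be wrong. With probability at least $1-(M+L)2^{-k}\ge1/2$ this never happens, and then the learner's output has a counterexample. Averaging over the learner's random choices gives a target on which it fails with probability at least $1/2$. $\square$

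The simplest staged family already treats prime moduli and moduli above $n$. It shows that polynomially many membership queries lower the bound $n+1$ of [HC] on the Boolean domain by only $O(\log n)$.

**Theorem 4.1.** *For all $n$, $q$ and $M$, we have $E(n,q,M)\ge n-\lceil\log(M+n)\rceil-1$.*

**Proof.** Let $k=\lceil\log(M+n)\rceil+1$ and $L=n-k$, and assume $L\ge1$. Use one group, whose $j$-th congruence is
$$\sum_{\alpha\le L}b_\alpha[j]\,z[\alpha]+z[L+j]\equiv1.$$
To obtain a negative example of level $\alpha$, set $z[\alpha]=1$, set $z[L+j]=1-b_\alpha[j]$ for each $j$, and set all other variables to 0. Now apply Lemma 4.1. $\square$

## 5 Boolean Weights from Integer Ladders

Writing the entries of a ladder in unary would multiply the number of variables and destroy the bound. We instead use a block of $2^m$ Boolean variables to carry almost $2^m$ integer coordinates, each of size almost $2^{m/2}$.

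The variables of a block are indexed by $y\in\{0,1\}^m$. For $S\subseteq[m]$, let $y_S$ be the restriction of $y$ to $S$, let $\bar S=[m]\setminus S$, and let $\sigma_S(y)=(-1)^{|y_S|}$.

For $S\neq\emptyset$ and an integer $c$ with $|c|\le2^{|S|-1}$, fix $|c|$ points of $\{0,1\}^S$ on which $\sigma_S$ has the sign of $c$. Let $u(S,c)$ be the Boolean vector that is 1 at $y$ exactly when $y_S$ is one of these points. If $S\ne[m]$, then $|u(S,c)|$ is even.

For $g:\{0,1\}^{\bar S}\to\{-1,1\}$, let $v(S,g)$ be the Boolean vector whose entry at $y$ is $(1+\sigma_S(y)g(y_{\bar S}))/2$. We call $v([m],1)$ the *neutral* weight. The *excess* of a weight $v$ on an example $u$ is
$$[v,u]=\langle v,u\rangle-|u|/2.$$

**Lemma 5.1.** *(1) If $S'\not\subseteq S$, then $[v(S',g),u(S,c)]=0$. (2) $[v(S,g),u(S,c)]=c\cdot\frac12\sum g$.*

**Proof.** The excess of $v(S',g)$ on $u$ is $\frac12\sum_y\sigma_{S'}(y)g(y_{\bar S'})u[y]$. Flipping a coordinate in $S'\setminus S$ negates each term, which gives (1). If $S'=S$, the sum factors into a sum over $y_S$ and a sum over $y_{\bar S}$, which gives (2). $\square$

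The lemma says nothing about proper subsets $S'$ of $S$. The next construction cancels those terms with a small number of additional blocks.

**Lemma 5.2.** *For every $0<\delta<1/2$ there is an $m_0$ with the following property. Let $m\ge m_0$ and $k\ge1$. Suppose that a $q$-ladder of dimension $t$, length $T$ and height $R$ satisfies*
$$\max\{TR,\lceil\sqrt q\,\rceil\}\le2^{(1/2-\delta)m},\qquad n\ge(k+t)2^{(1+\delta)m}.$$
*Then $D(n,q)$ contains a $k$-staged family whose depth $L$ satisfies $(1-\delta)nT/t\le L\le nT/t$. Each of its members is a disjunction of at most $k2^m$ modulo functions.*

**Proof.** Let $(x_i,a_i)_{i\le T}$ be the ladder. Put $\Delta=m^{2/3}$, $\chi=(m+1)^{\lceil4\Delta\rceil}$ and $Q=\lceil\sqrt q\,\rceil$. Choose $m_0$ so that for $m\ge m_0$,
$$\Delta+1\le\delta m,\qquad m^{-1/3}\le\delta,\qquad 4\chi\le\delta2^{\delta m}.$$

Let $\mathcal B$ consist of the sets $S\subseteq[m]$ whose size is within $\Delta$ of $m/2$. By Chebyshev's inequality, $|\mathcal B|\ge(1-\delta/4)2^m$. For $S\in\mathcal B$, both $2^{|S|-1}$ and $2^{|\bar S|-1}$ are at least $\max\{TR,Q\}$.

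Two members of $\mathcal B$ that lie inside a common member differ in at most $4\Delta$ elements. So a greedy coloring of $\mathcal B$ with $\chi$ colors achieves the following:

$(**)$ For each $S\in\mathcal B$, the members of $\mathcal B$ contained in $S$, including $S$ itself, have distinct colors.

*The variables.* Let $K=\lfloor(n2^{-m}-2k\chi-1)/t\rfloor$. We use the following blocks of $2^m$ variables:

- a *data block* $(h,\tau)$ for each $h\in[K]$ and $\tau\in[t]$;
- a *key block* $(\phi,j,e)$ for each color $\phi$, each $j\in[k]$ and each $e\in\{0,1\}$;
- one *padding block*.

Any remaining variables have weight 0 in all targets and value 0 in the examples we construct.

*The stages.* The stages are the triples $(S,h,i)\in\mathcal B\times[K]\times[T]$. Order them lexicographically, listing $\mathcal B$ by nondecreasing size. The stages with first entry $S$ form the group $S$. We have
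$$n\ \ge\ Kt2^m\ \ge\ n-2\chi(k+t)2^m\ \ge\ (1-\delta/2)n,$$
so $L=K|\mathcal B|T$ lies in the stated range.

*The targets.* For each $S\in\mathcal B$, fix $g_S:\{0,1\}^{\bar S}\to\{-1,1\}$ with sum 0. For each $\tau$, choose disjoint sets $Y_{S,\tau,1},\dots,Y_{S,\tau,T}\subseteq\{0,1\}^{\bar S}$ such that $Y_{S,\tau,i}$ has $|a_i[\tau]|$ points, on all of which $g_S$ has the sign opposite to $a_i[\tau]$. This is possible because $TR\le2^{|\bar S|-1}$. Negating $g_S$ on $Y_{S,\tau,i}$ adds $a_i[\tau]$ to $\frac12\sum g_S$.

All residues are 0. The weight $w_{S,j}(b)$ is defined block by block.

- On data block $(h,\tau)$ it is $v(S,g)$, where $g$ is $g_S$ negated on those $Y_{S,\tau,i}$ for which $b_{(S,h,i)}[j]=1$.
- On key block $(\mathrm{color}(S),j,e)$ it is $v(S,g)$ for a fixed $g$ with $\frac12\sum g=Q^e$.
- On every other key block it is neutral.
- On the padding block it is all ones.

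These weights are Boolean. Since the sets $Y_{S,\tau,1},\dots,Y_{S,\tau,T}$ are disjoint, the weights have the form required in Section 4, with $d_{(S,h,i)}$ supported on the data blocks $(h,1),\dots,(h,t)$.

*The examples.* Fix $b$ and a stage $\alpha=(S,h,i)$. We construct a negative example $z$ of level $\alpha$. Put $u(S,x_i[\tau])$ in data block $(h,\tau)$ for each $\tau$, and zeros in the other data blocks. By Lemma 5.1,
$$\langle d_{(S',h',i')},z\rangle=\begin{cases}0&\text{if } h'\ne h\text{ or }S'\not\subseteq S,\\ \langle a_{i'},x_i\rangle&\text{if } h'=h\text{ and }S'=S.\end{cases}$$
These cases cover $\alpha$ and all later stages. By the ladder conditions, $z$ has level $\alpha$, however the other blocks are filled.

Let $\xi_{S',j}$ be the total excess of $w_{S',j}(b)$ on the data blocks of $z$. It is an integer, and it is 0 unless $S'\subseteq S$. For each $S'\in\mathcal B$ with $S'\subseteq S$ and each $j$, choose $0\le c_0,c_1<Q$ with
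$$c_0+c_1Q\equiv-\xi_{S',j}.$$
Put $u(S',c_e)$ in key block $(\mathrm{color}(S'),j,e)$ for $e=0,1$. By $(**)$, no block is filled twice. Put zeros in the unused key blocks.

The two blocks filled for $(S',j)$ add $c_0+c_1Q$ to the excess of $w_{S',j}(b)$. They add nothing to the excess of any other weight $w_{S'',j''}(b)$. Indeed, either that weight is neutral there, or $S''\ne S'$ has the same color as $S'$, so that $S''\not\subseteq S'$ by $(**)$. In both cases Lemma 5.1(1) applies.

Every weight now has total excess $\equiv0$ on the data and key blocks. These blocks contain an even number $2\eta$ of ones, so every weight has inner product $\equiv\eta$ with this part of $z$. Finally, put $(-\eta)\bmod q$ ones in the padding block, which is possible since $q\le2^m$. Then $F_b(z)=0$. $\square$

**Theorem 5.1.** *Fix $q\ge2$ and $0<\varepsilon<1$. There is a $c>0$ such that, for all sufficiently large $n$ and all $M\le2^{cn}$,*
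$$E(n,q,M)\ge(1-\varepsilon)sn.$$
*This holds even for targets that are disjunctions of $O_{q,\varepsilon}(\log(M+n))$ Boolean-weighted modulo functions.*

**Proof.** The numbers $x_i=p_{i+1}\cdots p_s$ and $a_i=p_1\cdots p_{i-1}$ form a $q$-ladder of dimension 1, length $s$ and height at most $q$. Take $\delta=\varepsilon/2$ and a constant $m\ge m_0$ with $sq\le2^{(1/2-\delta)m}$. Let $k=\lceil\log(M+sn)\rceil+1$. If $c$ is small and $n$ is large, then $n\ge(k+1)2^{(1+\delta)m}$. Apply Lemmas 5.2 and 4.1. $\square$

**Corollary 5.2.** *Fix a set $P$ of $\ell$ primes. Learning disjunctions of Boolean-weighted modulo functions with moduli in $P$ over $\{0,1\}^n$ requires $(\ell-o(1))n$ equivalence queries, even with $2^{o(n)}$ membership queries. Hence Corollaries A.3 and B.3 of [HC] are asymptotically optimal on this domain.*

**Proof.** Let $q$ be the product of the primes in $P$. Then $C_{q,0,a}=\bigvee_{p\in P}C_{p,0,a}$, so Theorem 5.1 applies. $\square$

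## 6 Counting Functions with a Growing Modulus

Lemma 5.2 accepts only ladders of height somewhat below $\sqrt n$. For large $q$, the one-dimensional ladder is too high. We lower it by distributing the factors of $q$ evenly between examples and weights.

We use two facts from the geometry of numbers [C, Chapters V and VIII]. First, the product of the successive minima of a lattice in $\mathbb R^t$, measured by height, is at most its determinant (Minkowski's second theorem). Second, the lattice has a basis of height at most $t$ times its last minimum.

**Lemma 6.1.** *For every $t$ there is a constant $C$ such that the following holds. For every prime $p$ and all integers $0\le u_2\le u_1\le t$, there are lattices $p\mathbb Z^t\subseteq\Lambda_1\subseteq\Lambda_2\subseteq\mathbb Z^t$ such that $\Lambda_i$ has index $p^{u_i}$ and has a basis of height at most $Cp^{u_i/t}$ whose dual basis has height at most $Cp^{-u_i/t}$.*

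**Proof.** Choose a uniformly random invertible $t\times t$ matrix modulo $p$. Let $\Lambda_i$ consist of the integer vectors annihilated modulo $p$ by its first $u_i$ rows. A vector that is nonzero modulo $p$ lies in $\Lambda_i$ with probability at most $p^{-u_i}$.

Put $\theta_i=p^{u_i/t}/7<p$. There are at most $(3\theta_i)^t$ nonzero integer vectors of height at most $\theta_i$. So $\Lambda_i$ contains one with probability at most $(3/7)^t<1/2$. Fix a matrix for which neither lattice does.

By Minkowski's theorem, the last minimum of $\Lambda_i$ is at most $p^{u_i}/\theta_i^{t-1}=7^{t-1}p^{u_i/t}$. This gives the required basis. Its determinant is $\pm p^{u_i}$, so Cramer's rule gives the bound on the dual basis. $\square$

**Lemma 6.2.** *For every integer $r\ge1$ there is a constant $C_r$ such that, for every composite $q$ and every $\mu\ge1$, there is a $q$-ladder of dimension $4r$ and height at most $C_r\sqrt{q\mu}$ whose length $T$ satisfies*
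$$\min\{s,2+\kappa(q,\mu)\}-\frac1r\ \le\ \frac T{4r}\ \le\ s.$$

**Proof.** Let $j+u/r$, with integers $j\ge0$ and $0\le u<r$, be the largest multiple of $1/r$ not exceeding $\min\{s-2,\kappa(q,\mu)\}$. Let $d=p_1\cdots p_j$. Let $p=p_{j+1}$ if $u>0$, and $p=1$ otherwise. Since the primes are in increasing order, $dp^{u/r}\le\mu$.

Put $q_1=dp$ and $q_0=q/q_1$. Then $q_0$ is composite. We construct vectors for $q_1$ and for $q_0$ separately, and then take tensor products.

*Vectors for $q_1$.* Take $\Lambda_1\subseteq\Lambda_2\subseteq\mathbb Z^{2r}$ from Lemma 6.1, with indices $p^{r+u}$ and $p^{r-u}$. If $p=1$, take both to be $\mathbb Z^{2r}$ with the standard basis. Let $W_1,\dots,W_{2r}$ be $d$ times the basis of $\Lambda_1$, and let $V_1,\dots,V_{2r}$ be the basis of $\Lambda_2$. Let $(W'_\tau)$ and $(V'_\tau)$ be $q_1$ times the bases dual to $(W_\tau)$ and $(V_\tau)$.

These are integer vectors, because $q_1\mathbb Z^{2r}\subseteq d\Lambda_1\subseteq\Lambda_2$. All of them have height at most $R_0=Cdp^{(r+u)/(2r)}$.

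The index of $d\Lambda_1$ in $\Lambda_2$ is $d^{2r}p^{2u}$. So there is a chain of lattices
$$d\Lambda_1=\Gamma_0\subset\Gamma_1\subset\dots\subset\Gamma_\ell=\Lambda_2,\qquad \ell=2rj+2u,$$
in which each step has prime index. Let $\Gamma_i^\perp\subseteq\mathbb Z^{2r}$ be $q_1$ times the dual lattice of $\Gamma_i$. These lattices strictly decrease. Choose $x_i\in\Gamma_i\setminus\Gamma_{i-1}$ and $a_i\in\Gamma_{i-1}^\perp\setminus\Gamma_i^\perp$. Since $\Gamma_i=\Gamma_{i-1}+\mathbb Zx_i$, we have $\langle a_i,x_i\rangle\not\equiv0\pmod{q_1}$.

We may reduce $x_i$ modulo the basis $(W_\tau)$ of $\Gamma_0$, and $a_i$ modulo the basis $(V'_\tau)$ of $\Gamma_\ell^\perp$. Their heights are then at most $2rR_0$.

*Vectors for $q_0$.* Write $q_0=ff'$ with $2\le f\le f'$. Let $A=\lfloor\sqrt{f'/f}\rfloor\ge1$, and write $f'=AB+\rho$ with $0\le\rho<A$. Define
$$\begin{aligned}X_1&=(fA,f),&X_2&=(-\rho,B),&X'_1&=(0,1),&X'_2&=(-1,A),\\ Y_1&=(B,\rho),&Y_2&=(-f,fA),&Y'_1&=(A,1),&Y'_2&=(1,0).\end{aligned}$$
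These vectors have height at most $2\sqrt{q_0}$. With rows indexed by $e$ and columns by $e'$, direct calculation gives
$$(\langle X'_e,X_{e'}\rangle)=\begin{pmatrix}f&B\\0&f'\end{pmatrix},\quad(\langle Y_e,X_{e'}\rangle)=\begin{pmatrix}q_0&0\\0&q_0\end{pmatrix},\quad(\langle Y_e,Y'_{e'}\rangle)=\begin{pmatrix}f'&B\\0&-f\end{pmatrix}.$$

*The ladder.* List the following three parts in order. Within each part, list the pairs with $e=1$ before those with $e=2$, and for each $e$ list them by increasing $\tau$ or $i$.

1. $(X_e\otimes W_\tau,\ X'_e\otimes W'_\tau)$ for $\tau\in[2r]$.
2. $(X_e\otimes x_i,\ Y_e\otimes a_i)$ for $i\in[\ell]$.
3. $(Y'_e\otimes V_\tau,\ Y_e\otimes V'_\tau)$ for $\tau\in[2r]$.

Inner products of tensor products multiply. Within parts 1 and 3, the products below the diagonal are therefore 0. Those on the diagonal are $\pm fq_1$ or $f'q_1$, which are nonzero modulo $q$.

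Within part 2, the products are 0 for different values of $e$, and $q_0\langle a_i,x_{i'}\rangle$ for equal values. The latter is $\equiv0$ if $i'<i$, and $\not\equiv0$ if $i'=i$.

Finally, take the second vector of a pair in one part and the first vector of a pair in an earlier part. Their product is some $\langle Y_e,X_{e'}\rangle$ times one of $\langle a_i,W_\tau\rangle$, $\langle V'_\tau,W_{\tau'}\rangle$ or $\langle V'_\tau,x_i\rangle$. The first factor is divisible by $q_0$ and the second by $q_1$.

So the list is a $q$-ladder. Its length is $8r+2\ell=4r(2+j+u/r)$, and its height is at most
$$4rR_0\sqrt{q_0}=4rC\sqrt{q\,dp^{u/r}}\le4rC\sqrt{q\mu}.\qquad\square$$

**Theorem 6.1.** *Let $0<\varepsilon<1$ and $\gamma=\varepsilon^2/8$. For all $n\ge n_0(\varepsilon)$, all $2\le q\le n^{1-\varepsilon}$ and all $M\le2^{n^\gamma}$,*
$$(1-\varepsilon)\,n\lambda(n,q)\ \le\ E(n,q,M)\ \le\ n\lambda(n,q)+1.$$

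**Proof.** The upper bound is Theorem 3.1. For prime $q$ the lower bound follows from Theorem 4.1, so assume that $q$ is composite. Set
$$r=\lceil1/\gamma\rceil,\qquad \mu=n^{1-6\gamma}/q,\qquad k=\lceil n^\gamma\rceil+2,\qquad m=\lfloor(1-3\gamma)\log n\rfloor .$$
Since $6\gamma\le\varepsilon$, we have $\mu\ge1$. Lemma 6.2 gives a ladder of dimension $t=4r$, length $T\le t\log n$ and height $R\le C_rn^{1/2-3\gamma}$. For large $n$,
$$\max\{TR,\lceil\sqrt q\,\rceil\}\le\tfrac12n^{1/2-5\gamma/2}\le2^{(1/2-\gamma)m}$$
and
$$(k+t)2^{(1+\gamma)m}\le(k+t)n^{1-2\gamma}\le n.$$
So Lemma 5.2 applies with $\delta=\gamma$. It gives a $k$-staged family whose depth satisfies $(1-\gamma)nT/t\le L\le n\log n$. For large $n$ we have $2^k\ge2(M+L)$, and Lemma 4.1 gives $E(n,q,M)\ge L$.

It remains to estimate $T/t$. Put $\theta=1-3\varepsilon/4$. From $n/q\ge n^\varepsilon$ we get $\mu\ge(n/q)^\theta$. Multiplying the values $y_i$ in the definition of $\kappa$ by $\theta$ shows that $\kappa(q,\mu)\ge\theta\kappa(q,n/q)$. Hence $T/t\ge(\theta-\gamma)\lambda(n,q)$, and
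$$L\ge(1-\gamma)(\theta-\gamma)\,n\lambda(n,q)\ge(1-\varepsilon)\,n\lambda(n,q).\qquad\square$$

In the following corollaries $\varepsilon>0$ is fixed and $n\to\infty$.

**Corollary 6.2.** *Let $M\le2^{n^{o(1)}}$. If $q\le n^{1-\varepsilon}$ or $q>n$, then $E(n,q,M)=(1+o(1))\,n\lambda(n,q)$. In particular, if $q\le n^{1-\varepsilon}$ is a power of two, then*
$$E(n,q,M)=(1+o(1))\,n\min\{\log q,\ \log(n/q)\}.$$
*The maximum of $E(n,q,M)$ over all $q\geq 2$ is $(\frac12+o(1))\,n\log n$.*

**Corollary 6.3.** *Let $q\le n^{1-\varepsilon}$. Consider sequences of pairs $(A_i,B_i)$ of subsets of $[n]$ such that $q$ divides $|A_i\cap B_j|$ for $j<i$ and does not divide $|A_i\cap B_i|$. Their maximum length is $(1+o(1))\,n\lambda(n,q)$.*

**Proof of Corollary 6.2.** For $q\le n^{1-\varepsilon}$, apply Theorem 6.1 with arbitrarily small constants in place of $\varepsilon$. For $q>n$, use Theorems 3.1 and 4.1.

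For $q\le n$ we have $\lambda(n,q)\le\min\{\log q,\,2+\log(n/q)\}$, with equality for powers of two. The additive 2 is negligible when $q\le n^{1-\varepsilon}$. The minimum never exceeds $1+\frac12\log n$, and it equals $\frac12\log n+O(1)$ for the power of two nearest $\sqrt n$. $\square$

**Proof of Corollary 6.3.** Such a sequence is a ladder of Boolean vectors, so Lemma 3.2 gives the upper bound. For prime $q$, singletons give the lower bound. For composite $q$, take the staged family from the proof of Theorem 6.1, with an arbitrarily small constant in place of $\varepsilon$. All its residues are 0.

Let $B_\alpha$ be a negative example of level $\alpha$ for the target with $b=0$. Let $A_\alpha$ be the Boolean weight $w_{S,1}(0)+d_\alpha$, where $S$ is the group of $\alpha$. Then $\langle A_\alpha,B_\beta\rangle\equiv\langle d_\alpha,B_\beta\rangle$, which is $\equiv0$ for $\beta<\alpha$ and $\not\equiv0$ for $\beta=\alpha$. $\square$

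## 7 Concluding Remarks

We have found the asymptotic equivalence query complexity of $D(n,q)$ for $q\le n^{1-\varepsilon}$, for $q>n$, and for all primes. For composite $q\le n$ with $q=n^{1-o(1)}$, Theorems 3.1 and 4.1 still apply, but they do not match. Closing this gap by our method would require a version of Lemma 5.2 that loses less in the height.

Learn-BW uses the promise that the weights are Boolean by searching through all Boolean weights. For $q\le\sqrt n$ this is unnecessary, since $\lambda(n,q)=s$ and the polynomial time closure algorithm meets the bound. We do not know whether a polynomial time learner can meet it for all larger moduli.

Finally, our lower bound tolerates $2^{o(n)}$ membership queries for a fixed modulus, but only $2^{n^{o(1)}}$ for a general one if the leading constant is to be preserved. The full trade-off between the two kinds of queries for growing moduli remains open.
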